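\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\f}{\bm{f}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\Et}{\mathbb{E}_{\bm{\theta}}}
\newcommand{\PRA}{\mathbb{P}_{\mathrm{RA}}}

\begin{document}

\title{\LARGE \bf A Short Construction of Converse Barrier Certificates
for Set-Based Stochastic Reach-Avoid Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xue and Ong recently proved a converse barrier theorem for stochastic
discrete-time systems with state-continuous dynamics and open safe and
target sets: if the reach-avoid probability is strictly above a threshold
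throughout a compact initial set, then a discounted barrier certificate
exists. We give a short, self-contained proof under the same assumptions.
The certificate is the expectation of a small power of one explicit series
along the trajectory, and no semicontinuity argument is needed. The
certificate is also continuous, a property obtained in earlier work under
an additional absolute continuity hypothesis on the transitions.
\end{abstract}

\section{Introduction}
A reach-avoid specification asks a system to enter a target set without
first leaving a safe set. For a stochastic system, a lower bound on the
probability of this event can be certified by a \emph{barrier certificate},
a function of the state that satisfies a few one-step inequalities.
Converse theorems say when such a function must exist, and so tell us
whether a search for one can succeed in principle.

Xue \cite{xue2026} proved a converse theorem for a single initial state.
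Xue and Ong \cite[Theorem~2]{xueong} extended it to compact initial sets,
assuming state-continuous dynamics, open safe and target sets, and a strict
probability margin. Their certificate is $\mathbb{E}[\gamma^{\tau}]$, where
$\tau$ is the reach-avoid hitting time and $\gamma<1$ is a discount factor.
Because $\tau$ jumps as the initial state moves, their proof works with
semicontinuity. Four lemmas show in turn that $\gamma^\tau$ is lower
semicontinuous, that its expectation is too, that the critical discount
factor is upper semicontinuous, and that it stays away from one. The
Bellman equation for $\mathbb{E}[\gamma^{\tau}]$, its continuity in
$\gamma$ and its limit as $\gamma\uparrow1$ are taken from \cite{xue2026}.

In this paper, we use a different certificate, which has no jumps to
control. We give each trajectory a score $G\in[0,1]$ that is continuous in
the initial state and positive exactly when the trajectory meets the
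specification. Outside the target, advancing the trajectory by one step at
least doubles its score. The certificate and the discount factor are
\[
v=\mathbb{E}[G^{t}],\qquad \gamma=2^{-t},
\]
for a small $t>0$. The doubling gives the one-step inequality for every
$t$. As $t\downarrow0$, the continuous functions $\mathbb{E}[G^t]$ increase
to the reach-avoid probability $\mathbb{P}(G>0)$, so one value of $t$
serves the whole compact initial set.

Our contributions are the following.
\begin{enumerate}
\item We prove the theorem of \cite{xueong} at full strength, using only
bounded convergence, Fubini's theorem and the definition of compactness.
\item The same proof yields a continuous certificate. A polynomial
certificate follows when the conditions are posed on a compact domain that
contains the closure of the safe set and its one-step successors.
\end{enumerate}

\subsection*{Related Work}
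Barrier certificates for stochastic safety were developed in
\cite{prajna}. The two reach-avoid conditions treated here come from
\cite{xue2026} and \cite{xue2021}, where their sufficiency is shown. The
discounted condition is closely related to the $\gamma$-scaled
submartingales of program verification \cite{takisaka}, for which a weak
form of completeness is discussed in \cite{kura}. Continuous and polynomial
certificates were obtained in \cite{xuecont}, on a compact domain and for a
condition with an additional constant $\beta\ge0$. That proof starts from
the certificate of \cite{xueong}, regularizes it with Egoroff's theorem, and
assumes that the transition laws are uniformly absolutely continuous with
respect to Lebesgue measure. Both \cite{xuecont} and the application in
\cite{xuedet} rely on the proof in \cite{xueong}, which is the only earlier
proof of the set-based theorem known to us.

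\noindent\textbf{From Hitting Times to Trajectory Scores.}
Several of our ingredients are known. Representing the reach-avoid event by
a sum of products of indicator functions is standard \cite{summers}; our
score has this shape, with truncated distances as the factors.
Distance-based scores whose sign records whether a specification holds are
the robustness degrees of temporal logic \cite{fainekos}. The closest
relative of $G$ is the time-discounted reach-avoid measure of Li et al.\
\cite{li}, who use it to obtain a continuous value function under
worst-case disturbances. Our covering step is the usual proof of Dini's
theorem and also appears in the regularization in \cite{xuecont}. The limit
$\mathbb{E}[G^t]\to\mathbb{P}(G>0)$ is a textbook fact. What we add is the
observation that the small moments of such a score are themselves
discounted barrier certificates.

We write $\mathbb{N}=\{0,1,\ldots\}$, $\overline{A}$ for the closure of
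$A$, and $\operatorname{dist}(\x,A)$ for the Euclidean distance from $\x$
to $A$. By convention, $\operatorname{dist}(\x,\emptyset)=\infty$ and an
empty product equals one.

\section{Preliminaries}
This section fixes the model and states the problem, in the notation of
\cite{xueong}.

\subsection{Stochastic Systems}
The state $\x_k\in\R^n$ evolves according to
\begin{equation}
\x_{k+1}=\f(\x_k,\bt_k),\qquad k\in\mathbb{N}.
\end{equation}
The disturbances $\bt_k$ are independent, with a common Borel law
$\mathbb{P}_{\bt}$ on $\Theta\subseteq\R^m$. The sequence
$\pi=(\bt_0,\bt_1,\ldots)$ thus has the product law $\mathbb{P}_\pi$. The
corresponding expectations are $\Et$ and $\mathbb{E}_\pi$. We write
$\bm{\phi}_{\x}^{\pi}(k)$ for the state at time $k$ when $\x_0=\x$.

Fix a safe set $\X\subseteq\R^n$ and a target set $\X_r\subseteq\X$. Let
$\tau(\x,\pi)$ be the least $k\in\mathbb{N}$ such that
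\begin{equation}
\label{eq:success}
\bm{\phi}_{\x}^{\pi}(k)\in\X_r
\quad\text{and}\quad
\bm{\phi}_{\x}^{\pi}(j)\in\X\ \text{ for all } j<k,
\end{equation}
and let $\tau(\x,\pi)=\infty$ if there is none. The reach-avoid probability
is $\PRA(\x):=\mathbb{P}_\pi(\tau(\x,\pi)<\infty)$.

\subsection{Uniform Reach-Avoid Verification}
Let $\X_0$ be a set of initial states and let $\epsilon\in(0,1)$. To
certify that $\PRA\ge\epsilon$ on $\X_0$, it is enough \cite{xue2026} to
find $\gamma\in(0,1)$ and a bounded measurable function $v$ with
\begin{equation}
\label{eq:barrier}
\begin{cases}
v(\x)\ge\epsilon, & \x\in\X_0,\\
v(\x)\le\gamma\,\Et[v(\f(\x,\bt))], & \x\in\X\setminus\X_r,\\
v(\x)\le1, & \x\in\X_r,\\
v(\x)\le0, & \x\in\R^n\setminus\X.
\end{cases}
\end{equation}
The theorem of Xue and Ong asserts that \eqref{eq:barrier} has a solution,
with $\gamma\in(0,1)$ and $v$ bounded on $\X$, under the following
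hypotheses.

\begin{assumption}
\label{ass}
\begin{enumerate}
\item The map $\f(\x,\bt)$ is continuous in $\x$ for each $\bt$, and
measurable in $\bt$ for each $\x$.
\item The sets $\X$ and $\X_r$ are open.
\item $\X_0$ is a compact subset of $\X\setminus\X_r$.
\item $\PRA(\x)>\epsilon$ at every $\x\in\X_0$.
\end{enumerate}
\end{assumption}

Item 1 makes $\f$ jointly measurable, since it is the pointwise limit of
the measurable maps $\f(\lfloor j\x\rfloor/j,\bt)$, with the floor taken in
each coordinate. By induction on $k$, the state $\bm{\phi}_{\x}^{\pi}(k)$
is continuous in $\x$ and jointly measurable in $(\x,\pi)$. All integrands
below are therefore measurable.

\section{Necessity via Moments of a Trajectory Score}
In this section, we first define the score and read off its properties. We
then show that a small moment of the score solves \eqref{eq:barrier}. The
last subsection collects consequences, which the proof does not use.

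\subsection{A Continuous Trajectory Score}
Define
\begin{align*}
a(\x)&:=\min\{\tfrac12,\operatorname{dist}(\x,\R^n\setminus\X_r)\},\\
b(\x)&:=\min\{\tfrac12,\operatorname{dist}(\x,\R^n\setminus\X)\}.
\end{align*}
Both functions are continuous. Since the two sets are open, $a$ is positive
exactly on $\X_r$, and $b$ exactly on $\X$. The score is
\begin{equation}
\label{eq:score}
G(\x,\pi):=\sum_{k=0}^{\infty}a\bigl(\bm{\phi}_{\x}^{\pi}(k)\bigr)
\prod_{j=0}^{k-1}b\bigl(\bm{\phi}_{\x}^{\pi}(j)\bigr).
\end{equation}

\begin{lemma}
\label{lem}
Under Assumption~\ref{ass}, $G(\x,\pi)$ lies in $[0,1]$, is continuous in
$\x$, and is positive if and only if $\tau(\x,\pi)<\infty$. Moreover, with
$\pi':=(\bt_1,\bt_2,\ldots)$,
\begin{equation}
\label{eq:step}
G(\x,\pi)=a(\x)+b(\x)\,G\bigl(\f(\x,\bt_0),\pi'\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The $k$th term of \eqref{eq:score} is continuous in $\x$ and lies in
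$[0,2^{-k-1}]$, so the series converges uniformly to a continuous sum in
$[0,1]$. That term is positive exactly when \eqref{eq:success} holds.
Splitting off the term $k=0$ and factoring $b(\x)$ out of the others gives
\eqref{eq:step}.
\end{proof}

\subsection{Necessity of the Discounted Condition}

\begin{theorem}[Converse Barrier Theorem]
\label{thm}
Under Assumption~\ref{ass}, condition \eqref{eq:barrier} is satisfied by
some $\gamma\in(0,1)$ and some continuous $v:\R^n\to[0,1]$ with
$v>\epsilon$ on $\X_0$.
\end{theorem}
\begin{proof}
For $t>0$, let
\[
v_t(\x):=\mathbb{E}_\pi\bigl[G(\x,\pi)^t\bigr]\in[0,1].
\]
As $t\downarrow0$, $G^t$ increases to the indicator of
$\{G>0\}=\{\tau<\infty\}$. By bounded convergence, each $v_t$ is continuous
and $v_t\uparrow\PRA$ pointwise. The open sets $\{v_t>\epsilon\}$ therefore
grow as $t\downarrow0$ and cover $\X_0$. By compactness, one of them
contains $\X_0$. Fix such a $t$, and put $v:=v_t$ and $\gamma:=2^{-t}$. The
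first and third lines of \eqref{eq:barrier} now hold.

If $\x\notin\X$, then $a(\x)=b(\x)=0$, so $v(\x)=0$ by \eqref{eq:step}.
This is the fourth line.

If $\x\notin\X_r$, then $a(\x)=0$ and $b(\x)\le\frac12$, so \eqref{eq:step}
gives
\[
G(\x,\pi)^t\le\gamma\,G\bigl(\f(\x,\bt_0),\pi'\bigr)^t .
\]
The sequence $\pi'$ has law $\mathbb{P}_\pi$ and is independent of $\bt_0$.
Integrating over $\pi'$ and then over $\bt_0$ yields
\begin{equation}
\label{eq:drift}
v(\x)\le\gamma\,\Et[v(\f(\x,\bt))],\qquad \x\notin\X_r,
\end{equation}
which contains the second line.
\end{proof}

\begin{remark}
The uniform discount factor of \cite[Lemma~4]{xueong} is a by-product. The
terms of \eqref{eq:score} with $k<\tau$ vanish, so $G\le2^{-\tau}$ and
$G^t\le\gamma^{\tau}$, both bounds being read as zero when $\tau=\infty$.
Hence $\mathbb{E}_\pi[\gamma^{\tau(\x,\pi)}]\ge v(\x)>\epsilon$ on $\X_0$.
\end{remark}

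\subsection{Auxiliary-Function and Polynomial Certificates}
The condition of \cite{xue2021} has no discount factor. It keeps the first,
third and fourth lines of \eqref{eq:barrier}, and replaces the second by
\begin{equation}
\label{eq:w}
\begin{cases}
v(\x)\le\Et[v(\f(\x,\bt))],\\
v(\x)\le\Et[w(\f(\x,\bt))]-w(\x),
\end{cases}
\ \x\in\X\setminus\X_r,
\end{equation}
for a bounded function $w$. Its necessity is \cite[Corollary~1]{xueong}.
The rescaling used there and in \cite{xue2026} now gives continuous
functions.

\begin{corollary}
Under Assumption~\ref{ass}, the condition of \cite{xue2021} is satisfied by
bounded continuous functions $v$ and $w$.
\end{corollary}
\begin{proof}
Take $v$ and $\gamma$ from Theorem~\ref{thm}, and let
$w:=\gamma v/(1-\gamma)$. The first line of \eqref{eq:w} follows from
\eqref{eq:drift} and $v\ge0$. Also by \eqref{eq:drift}, the right side of
the second line is at least $(v(\x)-\gamma v(\x))/(1-\gamma)=v(\x)$.
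\end{proof}

As in \cite{xuecont}, a constant shift followed by uniform approximation
turns a continuous certificate into a polynomial one.

\begin{corollary}
\label{cor:poly}
Suppose that Assumption~\ref{ass} holds and that a compact set
$\widehat{\X}$ contains $\overline{\X}\cup\f(\overline{\X},\Theta)$. Then
there are $\gamma\in(0,1)$ and a polynomial $p$ such that
\[
\begin{cases}
p(\x)>\epsilon, & \x\in\X_0,\\
p(\x)<\gamma\,\Et[p(\f(\x,\bt))], & \x\in\overline{\X}\setminus\X_r,\\
p(\x)<1, & \x\in\widehat{\X},\\
p(\x)<0, & \x\in\widehat{\X}\setminus\X.
\end{cases}
\]
\end{corollary}
\begin{proof}
Take $v$ and $\gamma$ from Theorem~\ref{thm}. By continuity and
compactness, $v\ge\epsilon+2\delta$ on $\X_0$ for some $\delta>0$. Put
$\eta:=(1-\gamma)\delta/2$. The Weierstrass approximation theorem gives a
polynomial $p$ with $|p-(v-\delta)|\le\eta$ on $\widehat{\X}$. Then
$v-2\delta<p<v$ on $\widehat{\X}$, which proves the first, third and fourth
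lines. For $\x\in\overline{\X}\setminus\X_r$, both $\x$ and $\f(\x,\bt)$
lie in $\widehat{\X}$, so \eqref{eq:drift} gives
\begin{align*}
\gamma\,\Et[p(\f(\x,\bt))]-p(\x)
&\ge(1-\gamma)\delta-(1+\gamma)\eta\\
&=(1-\gamma)\eta>0.
\end{align*}
This is the second line.
\end{proof}

\begin{remark}
Corollary~\ref{cor:poly} gives the strict form of conditions (9a)--(9d) of
\cite{xuecont} with $\beta=0$. The necessity part of
\cite[Theorem~1]{xuecont} thus holds without its uniform absolute
continuity assumption.
\end{remark}

\section{Example}
In this section, we compare the two certificates on a system for which both
can be computed by hand.

\begin{example}
Let $x_{k+1}=x_k+\theta_k$, where $\theta_k=1$ with probability $0.9$ and
$\theta_k=4$ otherwise. Take $\X=(-1,3)$, $\X_r=(1,3)$, $\X_0=[0,\frac12]$
and $\epsilon=0.75$. Success requires two unit steps from $x=0$, and one
from any other point of $\X_0$. The certificate of \cite{xueong} therefore
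has a jump on $\X_0$:
\[
\mathbb{E}_\pi[\gamma^{\tau(x,\pi)}]=
\begin{cases}
0.81\,\gamma^2, & x=0,\\
0.9\,\gamma, & 0<x\le\frac12.
\end{cases}
\]
For $x\in\X_0$, the score is $0$ if $\theta_0=4$, is $x/2$ if
$(\theta_0,\theta_1)=(1,4)$, and is $x/2+1/8$ if
$(\theta_0,\theta_1)=(1,1)$. Hence
\[
v_t(x)=0.09\Bigl(\frac x2\Bigr)^{t}
+0.81\Bigl(\frac x2+\frac18\Bigr)^{t},\qquad x\in\X_0.
\]
This function is continuous, and its minimum on $\X_0$ is
$v_t(0)=0.81\,\gamma^3$, where $\gamma=2^{-t}$. For $\gamma=0.98$ the
minimum exceeds $0.76$, so $v_t$ satisfies \eqref{eq:barrier}. The
transition laws here are discrete, so the absolute continuity hypothesis of
\cite{xuecont} fails.
\end{example}

\section{Conclusion}
We gave a short proof of the converse barrier theorem of Xue and Ong under
its original assumptions, by taking a small moment of a continuous
trajectory score as the certificate. The certificate is continuous, and on
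a compact computational domain it can be replaced by a polynomial.

Like the original proof, ours selects the discount factor by compactness.
It gives no quantitative bound on $1-\gamma$ or on the polynomial degree,
and we leave such bounds to future work.

\begin{thebibliography}{99}
\bibitem{xue2026}
B. Xue, ``Sufficient and necessary barrier-like conditions for safety and
reach-avoid verification of stochastic discrete-time systems,''
\emph{Automatica}, vol.~187, 112919, 2026.

\bibitem{xueong}
B. Xue and C.-H. L. Ong, ``Converse barrier certificates for set-based
stochastic reach-avoid verification,'' arXiv:2608.30318, 2026.

\bibitem{prajna}
S. Prajna, A. Jadbabaie, and G. J. Pappas, ``A framework for worst-case and
stochastic safety verification using barrier certificates,'' \emph{IEEE
Trans. Automat. Control}, vol.~52, no.~8, pp.~1415--1428, 2007.

\bibitem{xue2021}
B. Xue, R. Li, N. Zhan, and M. Fr\"anzle, ``Reach-avoid analysis for
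stochastic discrete-time systems,'' in \emph{Proc. American Control
Conference}, 2021, pp.~4879--4885.

\bibitem{takisaka}
T. Takisaka, Y. Oyabu, N. Urabe, and I. Hasuo, ``Ranking and repulsing
supermartingales for reachability in probabilistic programs,''
arXiv:1805.10749, 2018.

\bibitem{kura}
S. Kura, H. Unno, and T. Tsukada, ``Supermartingales for unique fixed
points: A unified approach to lower bound verification,''
arXiv:2504.04132, 2025.

\bibitem{xuecont}
B. Xue, ``Sufficient and necessary continuous barrier-like conditions for
discrete-time stochastic reach-avoid verification,'' arXiv:2609.23973,
2026.

\bibitem{xuedet}
B. Xue, ``Necessary and sufficient Lyapunov-like conditions for reach-avoid
verification of controlled deterministic discrete-time systems,''
arXiv:2611.41033, 2026.

\bibitem{summers}
S. Summers and J. Lygeros, ``Verification of discrete time stochastic
hybrid systems: A stochastic reach-avoid decision problem,''
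\emph{Automatica}, vol.~46, no.~12, pp.~1951--1961, 2010.

\bibitem{fainekos}
G. E. Fainekos and G. J. Pappas, ``Robustness of temporal logic
specifications for continuous-time signals,'' \emph{Theoret. Comput. Sci.},
vol.~410, no.~42, pp.~4262--4291, 2009.

\bibitem{li}
J. Li, D. Lee, J. Lee, K. S. Dong, S. Sojoudi, and C. Tomlin, ``Certifiable
reachability learning using a new Lipschitz continuous value function,''
arXiv:2408.07866, 2024.
\end{thebibliography}

\end{document}
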